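# Efficient Pseudolikelihood Learning with One Network: A Geometric Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Markov network is learned from a single graph, pseudolikelihood estimators with larger and larger components are viewed as a spectrum leading from disjoint learning to maximum likelihood estimation (MLE). We ask on which graphs the spectrum gets there. For the interaction parameter $\beta$ of a binary pairwise model with bounded degrees, we show that bounded components can approach the efficiency of the MLE *if and only if* the graphs are hyperfinite. The components may overlap and carry arbitrary nonnegative weights. On expanders, even components containing 99% of the nodes lose a fixed fraction of the information. The characterization holds for $0<\beta\le\beta_c/2$, where $\beta_c$ is the tree uniqueness threshold, and the factor $1/2$ is sharp. Between $\beta_c/2$ and $\beta_c$, a given sequence of estimators can violate it only at isolated values of $\beta$. We also find the optimal components on locally tree-like regular networks with weak interactions: they are long paths.

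## 1 Introduction

Xiang and Neville (2011) analyzed learning from one growing network by comparing the MLE with generalized maximum pseudolikelihood estimators (MPLE), which multiply the conditional likelihoods of subgraphs called components. They described a range of estimators between disjoint and joint learning, and proposed a heuristic for building good components. They also stressed that relational networks are unlike lattices.

This raises a question that lattices hide. A large box in a lattice has a negligible boundary, so conditioning on the boundary should cost little. In a social network, the boundary of a component may be as large as the component. This need not be harmful, because components can overlap and be weighted, and what one discards another might recover. *On which networks can bounded components be nearly as efficient as the MLE?*

We answer this question for the binary pairwise model. Let $\Delta\ge3$ bound the degrees, and define $\beta_c$ by $(\Delta-1)\tanh\beta_c=1$.

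- For $0<\beta\le\beta_c/2$, near efficiency is possible exactly when deleting a small fraction of the nodes breaks the network into bounded pieces (Proposition 1).
- For every $\beta>\beta_c/2$, this characterization fails (Proposition 2). Below $\beta_c$, the failures are isolated (Proposition 3).
- On $d$-regular networks of large girth with no node potentials, the smallest possible efficiency loss is $\frac{(d-2)^2(d-3)^2}{(d-1)^3}\beta^2+O(\beta^3)$ (Proposition 4).

The mechanism is as follows. The partition function of a component puts spurious interactions between its boundary nodes into the gradient. Up to exactly $\beta_c/2$, these all have the same sign, whatever the node potentials. No choice of nonnegative weights can then cancel them.

Section 2 sets up the model, and Section 3 proves the characterization and its sharpness. Section 4 compares component constructions. We close with related work and a discussion. Three lemmas are proved in the appendix.

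## 2 Model Formulation

### 2.1 Pairwise Networks and Designs

Let $G=(V,E)$ have $n$ nodes, with all degrees between $1$ and $\Delta$. The labels $y\in\{\pm1\}^V$ follow

$$P_\beta(y)\propto\exp\Big(\beta H(y)+\sum_v h_vy_v\Big),\qquad H(y)=\sum_{uv\in E}y_uy_v .$$

We estimate $\beta>0$. The fields $h_v$ represent node attributes and satisfy $|h_v|\le B$. They are known, except in a remark in Section 3.2. Positive constants $c,C$ may depend on $\Delta,B,\beta$ and on their subscripts, but never on the graph or the components.

For $S\subseteq V$, let $\partial S$ be the set of nodes outside $S$ with a neighbor in $S$. An edge *touches* $S$ if it has an endpoint in $S$, and $H_S$ is the part of $H$ on such edges. Let $Z_S(y_{\partial S})=\sum_{y_S}\exp(\beta H_S+\sum_{v\in S}h_vy_v)$.

A *design* $w$ gives weights $w_S\ge0$, not all zero, to nonempty sets $S$. Sets of positive weight are its *components*, and its *size* is the size of its largest component. The MPLE maximizes $\sum_Sw_S\log P_\beta(y_S\mid y_{V\setminus S})$. Conditional likelihoods factor over connected pieces, so we take components to be connected. The *load* $W_e$ of an edge is the total weight of the components it touches.

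The gradient of the objective is

$$U=\sum_Sw_S\big(H-\mathbb E[H\mid y_{V\setminus S}]\big)=\sum_Sw_S\big(H_S-\partial_\beta\log Z_S\big).\tag{1}$$

Its expected negative derivative is

$$\operatorname{Cov}(U,H)=\sum_Sw_S\,\mathbb E\operatorname{Var}(H\mid y_{V\setminus S}).\tag{2}$$

Xiang and Neville compare the inverse Fisher information $1/\operatorname{Var}H$ with the sandwich variance $\operatorname{Var}U/\operatorname{Cov}(U,H)^2$. All our results concern the ratio of these quantities, and none relies on a limit theorem.

**Definition 1** (Efficiency). *The efficiency of a design is*

$$\operatorname{eff}(w)=\frac{\operatorname{Cov}(U,H)^2}{\operatorname{Var}U\,\operatorname{Var}H}.$$

The coefficient $\lambda=\operatorname{Cov}(U,H)/\operatorname{Var}H$ minimizes $\operatorname{Var}(U-\lambda H)$, and

$$\operatorname{Var}(U-\lambda H)=(1-\operatorname{eff})\operatorname{Var}U=(\operatorname{eff}^{-1}-1)\lambda^2\operatorname{Var}H.\tag{3}$$

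### 2.2 Hyperfiniteness and Weak Dependence

**Definition 2** (Hyperfiniteness). *A graph is $(\varepsilon,K)$-separable if deleting at most $\varepsilon n$ nodes leaves connected pieces of at most $K$ nodes. A family is hyperfinite if, for every $\varepsilon>0$, there is a $K$ such that all its members are $(\varepsilon,K)$-separable.*

This notion is due to Elek; see Schramm (2008). Grids of fixed dimension and bounded-degree planar graphs are hyperfinite. Expanders, for which $|\partial A|\ge\alpha|A|$ whenever $|A|\le n/2$ with a fixed $\alpha>0$, are not.

Write $D_af=\frac12(f|_{y_a=1}-f|_{y_a=-1})$. The following lemma gives the variance bounds that we need. Part (ii) with $S=V$ shows that $\operatorname{Var}H$ is of order $n$, which is the weak dependence regime of Xiang and Neville. See the appendix for the proof.

**Lemma 1.** *Let $0<\beta<\beta_c$, and let $f$ be any function of the labels.*

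*(i) $\operatorname{Var}f\le C\sum_a\|D_af\|_\infty^2$.*

*(ii) $c|S|\le\mathbb E\operatorname{Var}(H\mid y_{V\setminus S})\le C|S|$ for every $S\subseteq V$.*

*(iii) Let $y^{a,r}$ be $y$ with all labels within distance $r$ of $a$ set to $+1$. Then*

$$\sum_{a,b:\ 0<\operatorname{dist}(a,b)\le r}\big(\mathbb E\,(D_aD_bf)(y^{a,r})\big)^2\le C_r\operatorname{Var}f .$$

## 3 Efficiency Analysis of Estimators

### 3.1 The Interactions Induced by a Component

An *instance* is a finite graph with fields and with *stubs* (half-edges), where each node has at most $\Delta$ edges and stubs in total. A stub $i$ at $v$ carries a sign $s_i$ and adds $\beta s_iy_v$ to the exponent. If $Z$ is the partition function, put

$$m_i=D_i\log Z,\qquad J_{ij}=D_iD_j\log Z\quad(i\ne j),$$

where the differences act on the signs. A component $S$ is an instance whose stubs are its edges to $\partial S$. Primes denote total derivatives in $\beta$.

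We use the telescoping recursion of Weitz (2006). Let stub $i$ be at $v$, and let $u_1,\dots,u_k$ be the neighbors of $v$ in the instance. Delete $v$ and its stubs, and turn each edge $vu_l$ into a stub $i_l$ at $u_l$. Let $m^{(l)}$ be $m_{i_l}$ in this smaller instance, with $i_1,\dots,i_{l-1}$ positive and $i_{l+1},\dots,i_k$ negative. Summing over $y_v$ gives

$$m_i=g(\beta,\xi):=\frac12\log\frac{\cosh(\xi+\beta)}{\cosh(\xi-\beta)},\qquad \xi=h_v+\beta\sum_{j\ne i\text{ at }v}s_j+\sum_lm^{(l)}.\tag{4}$$

The two sums have at most $\Delta-1$ terms in total. Since $|g|\le\beta$, we have $|\xi-h_v|\le(\Delta-1)\beta$. Set

$$\psi=\partial_\xi g=\frac{\sinh2\beta}{\cosh2\xi+\cosh2\beta}\in(0,\tanh\beta].$$

Differentiation gives

$$m_i'=\frac{\sinh2\xi+\xi'\sinh2\beta}{\cosh2\xi+\cosh2\beta},\tag{5}$$

$$\psi'=\frac{2\,(1+\cosh2\beta\cosh2\xi-\xi'\sinh2\beta\sinh2\xi)}{(\cosh2\xi+\cosh2\beta)^2}.\tag{6}$$

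Finally, let $\xi^\pm$ be the values of $\xi$ at $s_j=\pm1$, and let $\Psi=\int_0^1\psi(\beta,(1-t)\xi^-+t\xi^+)\,dt$. Applying $D_j$ to (4) gives

$$J_{ij}=\Psi\cdot\Big(\beta\,\mathbf 1\{j\text{ is at }v\}+\sum_lD_jm^{(l)}\Big).\tag{7}$$

The next inequality is the key to the paper.

**Lemma 2.** *Let $0<\beta\le\beta_c/2$. In every instance and for all signs, $|m_i'|\le1$, $J_{ij}\ge0$ and $J_{ij}'\ge0$. If a path with $r$ nodes joins the nodes carrying $i$ and $j$, then $J_{ij}'\ge c^r$.*

**Proof.** The assumption on $\beta$ says exactly that

$$(\Delta-1)\sinh2\beta\le\cosh2\beta.\tag{8}$$

We induct on the number of nodes. By induction and (4), $|\xi'|\le\Delta-1$. Then (5) and (8) give $|m_i'|\le1$.

The bound on $|\xi'|$ also holds for convex combinations of $\xi^+$ and $\xi^-$. Hence (6) and (8) give $\Psi'>0$. Moreover $\Psi\ge c$, since $\xi$ is bounded.

By induction, every term in the bracket in (7) is nonnegative and has a nonnegative derivative. So $J_{ij}\ge0$, and $J_{ij}'$ is at least $c$ times the derivative of the bracket. If $r=1$, that derivative is $1$. If $r>1$, the term for the next node on the path contributes at least $c^{r-1}$. □

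Say that $S$ *$R$-links* two distinct nonadjacent nodes $a,b\in\partial S$ if a path of length at most $R$ with interior in $S$ joins them. Let $N_R(S)$ count the pairs that $S$ $R$-links.

Change the stubs of $a$ and $b$ one at a time. This writes $D_a\log Z_S$ as a sum of terms $m_i$, one for each stub of $a$. It writes $D_aD_b\log Z_S$ as a sum of terms $J_{ij}$, one for each stub of $a$ and stub of $b$. The signs in these terms do not depend on $\beta$. Thus, for $0<\beta\le\beta_c/2$ and every $y$, (1) and Lemma 2 give

$$D_aD_bU\le W_{ab}\ \ \text{if }ab\in E,\qquad D_aD_bU\le-c_R\sum_{S\ R\text{-links }a,b}w_S\ \ \text{if }ab\notin E.\tag{9}$$

We also need a standard type of regularity estimate, which holds up to $\beta_c$. See the appendix for the proof.

**Lemma 3.** *Let $0<\beta_1<\beta_c$. There are a connected complex neighborhood $\Omega$ of $[0,\beta_1]$ and constants $C$ and $q<1$, depending only on $\Delta,B,\beta_1$, with the following properties. Each $D_aU(y)$ is holomorphic in $\beta\in\Omega$, and there $|D_aU(y)|\le C\sum_{e\ni a}W_e$. Changing labels at distance greater than $r\ge1$ from $a$ changes it by at most $Cq^r\sum_{e\ni a}W_e$.*

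### 3.2 The Characterization

A design that covers the edges and links few pairs can be rounded to a separation of the graph. See the appendix for the proof.

**Lemma 4.** *For all $\varepsilon,M>0$ there are $R,K_0$ and $\eta>0$, depending only on $\varepsilon,M,\Delta$, such that the following holds. If $G$ has a design of size at most $K$ with*

$$\sum_Sw_S|S|\le Mn,\qquad\sum_e(1-W_e)_+\le\eta n,\qquad\sum_Sw_SN_R(S)\le\eta n,$$

*then $G$ is $(\varepsilon,\max(K,K_0))$-separable.*

**Proposition 1.** *Let $0<\varepsilon<1$.*

*(i) If $0<\beta<\beta_c$ and $G$ is $(\varepsilon,K)$-separable, then some design of size at most $K$ has efficiency at least $1-C\varepsilon$.*

*(ii) Let $0<\beta\le\beta_c/2$. There are $\delta>0$ and $K_0$, depending only on $\varepsilon,\Delta,B,\beta$, such that if some design of size at most $K$ has efficiency at least $1-\delta$, then $G$ is $(\varepsilon,\max(K,K_0))$-separable.*

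*Consequently, for $0<\beta\le\beta_c/2$ and any family $\mathcal G$ of networks with fields bounded by $B$,*

$$\lim_{K\to\infty}\ \inf_{G\in\mathcal G}\ \sup_{w\text{ of size}\le K}\operatorname{eff}(w)=1\quad\Longleftrightarrow\quad\mathcal G\text{ is hyperfinite}.$$

**Proof.** (i) Let $X$ be the deleted set, and give each remaining piece weight one. Then $U=H-F$ with $F=\mathbb E[H\mid y_X]$, so $\operatorname{eff}=1-\operatorname{Var}F/\operatorname{Var}H$. We have $D_aF=0$ for $a\notin X$. For $a\in X$, Lemma 3 gives $|D_aF|\le|D_aH|+|D_aU|\le C$. By Lemma 1, $\operatorname{Var}F\le C\varepsilon n$ and $\operatorname{Var}H\ge cn$.

(ii) Assume $\delta\le1/2$. Rescale the weights so that $\lambda=1$, which leaves the efficiency unchanged. By (2) and Lemma 1(ii), $\sum_Sw_S|S|\le Mn$ for some $M=M(\Delta,B,\beta)$. Take $R,K_0,\eta$ from Lemma 4.

By (3), $\operatorname{Var}(U-H)\le C\delta n$. Apply Lemma 1(iii) to $U-H$, using (9) and $D_aD_bH=\mathbf 1\{ab\in E\}$. This gives

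$$\sum_e(1-W_e)_+^2+\sum_{\{a,b\}}\Big(\sum_{S\ R\text{-links }a,b}w_S\Big)^2\le C_R\,\delta n .$$

At most $C_Rn$ terms are nonzero. By Cauchy–Schwarz,

$$\sum_e(1-W_e)_++\sum_Sw_SN_R(S)\le C_R\sqrt\delta\,n.$$

Choose $\delta$ with $C_R\sqrt\delta\le\eta$ and apply Lemma 4. □

The design in (ii) may depend on the true parameter, and $\delta$ does not depend on $K$. This gives a strong conclusion for expanders.

**Corollary 1.** *Let $0<\beta\le\beta_c/2$. On a family of expanders there is a $\delta>0$ such that, for large $n$, every design of size at most $0.99n$ has efficiency below $1-\delta$.*

**Proof.** Suppose that deleting $X$, with $|X|\le n/200$, leaves pieces of at most $0.99n$ nodes. Some union $A$ of pieces then has $n/200\le|A|\le n/2$. Since $\partial A\subseteq X$, we get $|X|\ge\alpha n/200$. Apply Proposition 1(ii) with $\varepsilon<\min(1,\alpha)/200$. □

**Remark** (Unknown node parameters). Suppose that $h_v=\langle\gamma,x_v\rangle$, that $(\beta,\gamma)$ is estimated jointly, and that efficiency is the ratio of determinants used by Xiang and Neville. Then (ii) still holds for designs with $1\le W_e\le M$ on every edge, with constants depending also on $M$. This includes all partitions.

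Indeed, the determinant ratio is the product of the squared canonical correlations between the two gradients. If it is at least $1-\delta$, some linear combination $T$ of $H$ and the $y_v$ has $\operatorname{Var}(U-T)\le\delta\operatorname{Var}U$. This is at most $C_M\delta n$ by Lemmas 1(i) and 3. Since $D_aD_bT=0$ on nonadjacent pairs, the last hypothesis of Lemma 4 follows as above. The bounds on $W_e$ give the other two.

### 3.3 Beyond Half the Uniqueness Threshold

Condition (8) is the exact limit of the characterization.

**Proposition 2.** *For every $\Delta\ge3$ and $\beta>\beta_c/2$, there is a non-hyperfinite family with degrees at most $\Delta$ and bounded fields on which designs of bounded size have efficiency exactly one.*

**Proof.** We build a gadget whose effective coupling is stationary at the given $\beta$.

Take a path $v_1,\dots,v_L$ with $L\ge2$, and attach $\Delta-2$ leaves to each of its nodes. Put a stub $i$ at $v_1$ and a stub $j$ at $v_L$. Give every node of this caterpillar the field $h$. By (7),

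$$J:=J_{ij}=\beta\,\Psi_1\cdots\Psi_L>0,$$

with one factor for each path node.

Fix $L$ and let $h\to\infty$. Every $\xi$ in the recursion tends to infinity, so $J\to0$. By (5) and induction, every $m'$ tends to $1$. Thus $\xi'\to\Delta-1$ at $v_k$ for $k<L$, and (6) gives

$$\Psi_k'/\Psi_k\longrightarrow2\coth2\beta-2(\Delta-1)<0.$$

The limit is negative because (8) fails. The limit points of $\Psi_L'/\Psi_L$ are bounded independently of $L$. So $J'/J$ can be made arbitrarily negative by taking first $L$ and then $h$ large.

Now join two new nodes $p,p^*$ by two such caterpillars in parallel, one with fields $h$ and one with fields $-h$. Attach $p$ to a terminal $a$ and $p^*$ to a terminal $b$. These four nodes have field zero. By label symmetry, the fields that the two caterpillars induce on $p$ and $p^*$ cancel. Summing over the nonterminal nodes therefore gives a constant times $\exp(\bar Jy_ay_b)$, where

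$$\tanh\bar J=\tanh^2\!\beta\,\tanh2J,\qquad(\log\tanh\bar J)'=\frac4{\sinh2\beta}+\frac{4J'}{\sinh4J}.$$

For a suitable fixed $L$, this derivative is negative when $h$ is large. At $h=0$ it is positive, because then $\tanh J=\tanh^{L+1}\beta$. By continuity, some $h$ gives $\bar J'=0$.

Replace every edge of a 3-regular expander by this gadget, and let $X$ be the set of original nodes. The new degrees are at most $\Delta$. The family is not hyperfinite, since a separation of it gives a separation of the expander: replace each deleted gadget node by a terminal of its gadget. This multiplies the deleted fraction by at most a constant.

The marginal law of $y_X$ depends on $\beta$ only through $\bar J$. Its score $\mathbb E[H\mid y_X]-\mathbb EH$ therefore vanishes. Taking the gadget interiors as components, with weight one, gives $U=H-\mathbb E[H\mid y_X]=H-\mathbb EH$. □

The fields in this example are tuned to $\beta$. Below $\beta_c$, no example can work on an interval.

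**Proposition 3.** *Fix $\varepsilon>0$ and let $K_j\to\infty$. Let $G_j$ be networks, with fields bounded by $B$, that are not $(\varepsilon,K_j)$-separable. Let $w_j$ be designs of size at most $K_j$. Then the set of $\beta\in(0,\beta_c)$ at which $\operatorname{eff}(w_j)\to1$ has no accumulation point in $[0,\beta_c)$.*

**Proof.** Call such $\beta$ good, and suppose that good values accumulate. Choose $\beta_1<\beta_c$ larger than both the accumulation point and $\beta_c/2$. We drop the index $j$, and scale the weights so that $\sum_Sw_S|S|=n$. Take $R$ from Lemma 4 with $M=\Delta$.

Let $\Phi(\beta)$ be the vector of values of $D_aD_bU$ at the all-positive labeling, indexed by pairs at distance between $1$ and $R$. Let $\tilde\Phi$ be obtained by subtracting from each edge coordinate the average of the edge coordinates. By Lemma 3, $\tilde\Phi$ is holomorphic on $\Omega$ with $\|\tilde\Phi\|_1\le C_Rn$.

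Let $\beta<\beta_1$ be good. By (2) and Lemma 1(ii), $\lambda\le C$, so (3) gives $\operatorname{Var}(U-\lambda H)=o(n)$. For each fixed $r\ge R$, Lemma 1(iii), Cauchy–Schwarz and the last claim of Lemma 3 give

$$\|\Phi(\beta)-\lambda\mathbf 1_E\|_1\le o(n)+C_Rq^rn.$$

Since $r$ is arbitrary, $\|\tilde\Phi(\beta)\|_1=o(n)$.

Now fix any $\beta_0\in[0,\beta_1]$, and let $\sigma$ be the vector of signs of $\tilde\Phi(\beta_0)$. The functions $n^{-1}\langle\sigma,\tilde\Phi(\beta)\rangle$ are holomorphic and uniformly bounded on $\Omega$. They tend to zero on a set that accumulates in $\Omega$. By Vitali's theorem they tend to zero at $\beta_0$, so $\|\tilde\Phi(\beta_0)\|_1=o(n)$.

At $\beta_0=\beta_c/2$, inequality (9) gives $\sum_Sw_SN_R(S)=o(n)$. At $\beta_0=0$, each $\partial_\beta\log Z_S$ is affine in the labels, so $\Phi_e=W_e$. Hence $\sum_e|W_e-\bar W|=o(n)$, where $\bar W$ is the average load. Each $S$ touches at least $|S|/2$ edges, so $\bar W\ge1/\Delta$. For large $j$, Lemma 4 therefore applies to the design $\Delta w$ and shows that $G_j$ is $(\varepsilon,K_j)$-separable, a contradiction. □

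## 4 Comparison of Component Constructions

We now compute the unavoidable loss on tree-like networks. Let $G$ be $d$-regular, with $d\ge3$, girth at least five and zero fields. Error terms refer to $\beta\to0$, with constants depending only on $d$. Put

$$\kappa_d=\frac{(d-2)^2(d-3)^2}{(d-1)^3}.$$

**Proposition 4.** *Every design whose size is less than the girth satisfies $1-\operatorname{eff}\ge\kappa_d\beta^2-O(\beta^3)$. If the girth is large enough in terms of $k$, equal weights on all paths with $k$ nodes give $1-\operatorname{eff}=\kappa_d\beta^2+O(\beta^2/k+\beta^3)$.*

**Proof.** With zero fields, (4), (5) and Lemma 2 give $\xi=O(\beta)$, $m_i=O(\beta^2)$ and $m_i'=O(\beta)$. Let $\sigma_i$ be the sum of the signs of the other stubs at the node of $i$. Then $\xi=\beta\sigma_i+O(\beta^2)$ and $\xi'=\sigma_i+O(\beta)$, so $m_i'=2\beta\sigma_i+O(\beta^2)$.

For a two-edge path $\pi=avb$, let $W_\pi$ be the total weight of components that contain $v$ but neither $a$ nor $b$. It follows that

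$$U=\sum_{ab\in E}W_{ab}\,y_ay_b-2\beta\sum_{\pi=avb}W_\pi\,y_ay_b+Q,\qquad|D_aQ|\le O(\beta^2)\sum_{e\ni a}W_e .$$

Write $\|W\|^2=\sum_eW_e^2$. By Lemma 1(i), whose constant is uniform for small $\beta$, we have $\operatorname{Var}Q=O(\beta^4)\|W\|^2$. Also $\sum_\pi W_\pi^2=O(\|W\|^2)$.

Let $\Gamma_{ab}=\mathbb Ey_ay_b$. The inequalities of Griffiths (1967) and Lebowitz (1974) state that

$$0\le\operatorname{Cov}(y_ay_b,y_uy_v)\le\Gamma_{au}\Gamma_{bv}+\Gamma_{av}\Gamma_{bu}.$$

Fisher (1967) bounds $\Gamma_{au}\ge0$ by the sum of $(\tanh\beta)^{\text{length}}$ over self-avoiding paths from $a$ to $u$. Thus $\sum_u\Gamma_{au}=1+O(\beta)$. The covariance matrix of the products $y_ay_b$, over distinct pairs, therefore has diagonal $1-O(\beta^2)$ and off-diagonal row sums $O(\beta)$. It is $I+O(\beta)$ in operator norm.

By the girth assumption, the pairs in the expansion of $U$ are distinct. With $s=(\sum_eW_e)^2/(|E|\,\|W\|^2)\le1$, equation (3) now gives

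$$\sqrt{1-\operatorname{eff}}=(1+O(\beta))\Big(1-s+\frac{4\beta^2\sum_\pi W_\pi^2}{\|W\|^2}\Big)^{1/2}+O(\beta^2).\tag{10}$$

Put $\rho=\sum_\pi W_\pi/\sum_eW_e$. There are $(d-1)|E|$ two-edge paths. By Cauchy–Schwarz, the bracket in (10) is at least $1-s+4\beta^2\rho^2s/(d-1)$. If $W_e$ and $W_\pi$ are both constant, it equals $4\beta^2\rho^2/(d-1)$.

A component with $k$ nodes is a tree, so it touches $(d-1)k+1$ edges. The number of paths $\pi$ to which it contributes is

$$\sum_{v\in S}\binom{d-\deg_Sv}2\ge\sum_{v\in S}\Big[\binom{d-2}2+(d-2)(2-\deg_Sv)\Big]=k\binom{d-2}2+2(d-2).$$

The inequality is convexity, and it is an equality for paths with $k\ge2$. Hence $\rho\ge\rho_*:=\binom{d-2}2/(d-1)$. Since $4\rho_*^2/(d-1)=\kappa_d$, the bracket in (10) is at least $\kappa_d\beta^2$ for small $\beta$. For equally weighted paths on a graph of large girth, $W_e$ and $W_\pi$ are constant and $\rho=\rho_*+O(1/k)$. □

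Table 1 applies (10) to four constructions. To leading order, no construction removes more than a fraction $1-\kappa_d/(d-1)\le6/(d-1)$ of the loss of the singleton MPLE.

| Components | $\rho$ | $d=5$ | $d=10$ |
|---|---|---|---|
| Singletons | $(d-1)/2$ | 4.00 | 9.00 |
| Edges | $(d-1)(d-2)/(2d-1)$ | 1.78 | 6.38 |
| Balls, radius $\to\infty$ | $(d-2)^2/(2d-2)$ | 1.27 | 5.62 |
| Paths, length $\to\infty$ | $(d-2)(d-3)/(2d-2)$ | 0.56 | 4.30 |

Table 1: The coefficient $4\rho^2/(d-1)$ of $\beta^2$ in the efficiency loss.

Equation (10) also shows that enlarging components can hurt. Partition the nodes along a perfect matching. The loads are $1$ on the matching and $2$ elsewhere, so the loss tends to $1-s=(d-1)/(d(4d-3))>0$ as $\beta\to0$. The loss of the finer singleton partition tends to zero. Thus Proposition 7 of Xiang and Neville (2011), which states that coarser partitions are more efficient, does not hold in general.

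## 5 Related Work

The question comes from Xiang and Neville (2011). On lattices, the efficiency of pseudolikelihood and its block versions was studied by Guyon and Künsch (1992), Janžura (1997), and Huang and Ogata (2002). Proposition 1(i) is what that setting leads one to expect. Our main contributions are the converse and its threshold.

For independent samples with one randomly drawn component per sample, larger components do improve efficiency (Liang and Jordan, 2008; Li et al., 2024). The covariances between components that drive our results are absent there. Koehler et al. (2023) and Li et al. (2024) bound the error of pseudolikelihood from above through functional inequalities. In the single-network setting, Deb (2025) proves central limit theorems for the MPLE, and Mukherjee et al. (2026) study optimal inference on inhomogeneous random graphs. We know of no earlier characterization of the graphs on which block pseudolikelihood can be efficient.

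The closest result in spirit is from game theory. Hutchcroft et al. (2026) show that agents who communicate locally can coordinate almost perfectly exactly on hyperfinite networks. Their obstruction applies to all action-symmetric local strategies. Ours depends on the sign in Lemma 2, and can disappear when that sign is lost.

Lemma 2 is a Griffiths-type monotonicity statement that allows fields of both signs. Ding et al. (2023) proved a different inequality for such fields, which compares boundary influences at a fixed temperature. Lemma 3 uses the passage from real contraction to complex neighborhoods found in Liu et al. (2019). The random selection of sets with small boundary in Lemma 4 is a familiar device in the study of hyperfiniteness (see Schramm, 2008).

## 6 Conclusion

For binary pairwise networks with $0<\beta\le\beta_c/2$, bounded pseudolikelihood components can approach the efficiency of joint learning exactly when the network can be cut into bounded pieces. On other networks a fixed loss remains, and the shape of the components affects how large it is.

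Several cases remain open. We have not treated negative interactions, larger label sets, or joint estimation with unbalanced loads. Proposition 2 uses nonzero fields, so the characterization may extend further when the fields vanish. Our lower bounds also do not cover negative weights, which have been considered for composite likelihoods (Lindsay et al., 2011).

## A Appendix

### A.1 Proof of Lemma 1

(i) Mossel and Sly (2013, Theorem 1) consider graphs of degree at most $\Delta$, interactions in $[0,\beta]$ with $\beta<\beta_c$, and arbitrary fields. They show that the continuous-time Gibbs sampler has spectral gap at least $c(\Delta,\beta)>0$. Equivalently, $\operatorname{Var}f\le C\sum_a\mathbb E\operatorname{Var}(f\mid y_{V\setminus a})$. Each summand is at most $\|D_af\|_\infty^2$.

(ii) For the upper bound, apply (i) to the conditional model on $S$. For the lower bound, take an independent set $I\subseteq S$ with $|I|\ge|S|/(\Delta+1)$. Then

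$$\mathbb E\operatorname{Var}(H\mid y_{V\setminus S})\ge\mathbb E\operatorname{Var}(H\mid y_{V\setminus I})=\sum_{v\in I}\mathbb E\Big[\Big(\sum_{u\sim v}y_u\Big)^2\operatorname{Var}(y_v\mid y_{V\setminus v})\Big].$$

Each label takes each value with conditional probability at least $c$, and every node has a neighbor. So each summand is bounded below by a positive constant.

(iii) Split the pairs $(a,b)$ into $C_r$ classes so that, within a class, the radius-$r$ balls around the nodes $a$ are disjoint and nonadjacent. Fix a class, and let $\mathcal F$ be generated by the labels outside its balls. Given $\mathcal F$, the balls are independent, and each labeling of a ball has probability at least $c_r$.

Let $f_a$ be the conditional expectation of $f$ given $\mathcal F$ and the labels in the ball around $a$. After centering, these are mutually orthogonal projections of $f$, so

$$\operatorname{Var}(f\mid\mathcal F)\ge\sum_a\operatorname{Var}(f_a\mid\mathcal F).$$

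In $\operatorname{Var}(f_a\mid\mathcal F)$, keep only the four labelings of the ball that are positive off $\{a,b\}$. Cauchy–Schwarz and conditional independence give

$$\operatorname{Var}(f_a\mid\mathcal F)\ge4c_r\big(\mathbb E[(D_aD_bf)(y^{a,r})\mid\mathcal F]\big)^2 .$$

Take expectations, apply Jensen's inequality, and sum over the classes. □

### A.2 Proof of Lemma 3

Choose $q$ with $(\Delta-1)\tanh\beta_1<q<1$. On the real rectangle $[0,\beta_1]\times[-B-\Delta\beta_1,B+\Delta\beta_1]$, we have $|\partial_\beta g|\le1$ and $|\partial_\xi g|\le\tanh\beta_1$. For small $\tau>0$, consider the convex set of complex points within $\Delta\tau$ of this rectangle in each coordinate. By compactness, $g$ is holomorphic there, with $|\partial_\beta g|\le2$ and $|\partial_\xi g|\le q/(\Delta-1)$.

Let $\beta_0\in[0,\beta_1]$ and $|\beta-\beta_0|<(1-q)\tau/2$. Induction in (4) gives $|m_i(\beta)-m_i(\beta_0)|\le\tau$: the value of $\xi$ moves by at most $(\Delta-1)\tau$, so $m_i$ moves by at most $(1-q)\tau+q\tau$. Thus every $m_i$ is holomorphic and bounded by $\beta_1+\tau$ on a common neighborhood of $[0,\beta_1]$.

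Each step of (4) contracts the largest difference between its inputs by the factor $q$. So changing stubs at distance at least $r$ from the node of $i$ changes $m_i$ by at most $2(\beta_1+\tau)q^r$. Cauchy's estimate gives both bounds for $m_i'$, up to a constant, on a smaller neighborhood $\Omega$.

Finally, $D_aU$ consists of $\sum_{u\sim a}W_{au}y_u$ and one term $-w_Sm_i'$ for each edge from $a$ into a component $S\not\ni a$. Summing the bounds proves the lemma. □

### A.3 Proof of Lemma 4

Choose $L>0$ with $\Delta e^{-L/2}\le\varepsilon/2$, and an integer $k\ge8\Delta LM/\varepsilon$. Put $R=\Delta k+1$ and $\eta=\varepsilon/(8+8\Delta^3k^2)$. Call a component $S$:

- *thick* if $|\partial S|\le2\Delta|S|/k$;
- *shielded* if it is not thick, $|S|<k$, and $\partial S$ is a clique;
- *exposed* otherwise.

**Step 1: exposed components satisfy $N_R(S)\ge|S|/(\Delta k)^2$.** If $|S|<k$, then $S$ $R$-links at least one pair, which suffices.

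Otherwise, partition $S$ into connected parts with between $k$ and $\Delta k$ nodes. To do this, root a spanning tree at a leaf, repeatedly cut off a minimal descendant subtree with at least $k$ nodes, and merge the remainder with the last part.

Consider the neighbors in $\partial S$ of a part. If they form a clique, there are at most $\Delta$ of them. Such parts account for at most $\Delta|S|/k$ boundary nodes. Since $S$ is not thick, the other parts account for more than $\Delta|S|/k$ boundary nodes, and each accounts for at most $\Delta^2k$. So there are at least $|S|/(\Delta k^2)$ other parts. Each yields an $R$-linked pair, and each pair arises from at most $\Delta$ parts. This proves the claim.

**Step 2: deleting nodes.** By Step 1, exposed components contribute at most $\Delta^3k^2\eta n$ to $\sum_eW_e$. Hence at most $2(1+\Delta^3k^2)\eta n=\varepsilon n/4$ edges receive load less than $1/2$ from the other components. Delete one endpoint of each such edge.

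Select each thick component independently with probability $1-e^{-Lw_S}\le Lw_S$, and delete the boundaries of the selected components. The expected cost is at most $2\Delta LMn/k\le\varepsilon n/4$ nodes.

Also delete one endpoint of each edge that has thick load at least $1/2$ but touches no selected component. The expected cost is at most $e^{-L/2}\Delta n/2\le\varepsilon n/4$. Fix an outcome in which at most $3\varepsilon n/4$ nodes are deleted in all.

**Step 3: the remaining pieces.** A piece that meets a selected component lies inside it, and so has at most $K$ nodes. In any other piece, every edge touches a shielded component.

Consider a chordless cycle in such a piece. It meets some shielded $S$. Either it lies in $S$, or it has a maximal arc in $S$ whose two outer neighbors belong to the clique $\partial S$. In the second case these neighbors are equal or adjacent, so they close the cycle. In both cases the cycle has at most $k+1$ nodes.

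Graphs of degree at most $\Delta$ with no chordless cycle longer than $k+1$ have treewidth at most some $t=t(\Delta,k)$ (Bodlaender and Thilikos, 1997). Root a tree decomposition of each such piece. Repeatedly delete the bag at a lowest tree node whose subtree covers more than $K_0$ remaining nodes, and set aside the other nodes covered by that subtree. Each round deletes at most $t+1$ nodes and disposes of more than $K_0$. So at most $(t+1)n/K_0$ nodes are deleted, and the resulting pieces have at most $K_0$ nodes. Taking $K_0\ge4(t+1)/\varepsilon$ completes the proof. □
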